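# Qualitative Planning under Assumptions: How Often Must the Agent Replan?

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative planner chooses the plan that is best in the worst case. Friedman and Koller showed that, in a game tree with perfect information, a suitable assumption about nature leads such a planner to a plan of maximum expected utility. But the assumption may be refuted during execution, and the agent must then replan. We determine how often this has to happen, for finite trees with perfect information and utilities in $[0,1]$. If no run may contain more than $r$ refutations, the worst-case loss of expected utility under the best assumptions is exactly $1/B_r(1)$, where $B_0=1$ and $B_r(x)=\exp\int_0^x B_{r-1}$. Hence a budget of $e\ln\frac1\epsilon-\frac32\ln\ln\frac1\epsilon+O(1)$ refutations is necessary and sufficient to guarantee loss at most $\epsilon$. If we count the expected number of refutations instead, $\ln\frac1\epsilon$ suffice, and some problems require $\ln\frac1\epsilon-7$. The upper bounds use a single local assumption and are independent of the size of the tree. The lower bounds hold for arbitrary assumptions, even in stopping problems.

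## 1 Introduction

An agent who prepares for every contingency will often be too cautious. A common remedy is to let him assume that some contingencies do not arise. He plans for the worst of the remaining cases, watches what happens, and makes a new plan if the world contradicts him.

Friedman and Koller [FK94] proposed to judge assumptions by the expected utility of the plans they induce. Their Theorem 3.2 says that, with perfect information, some assumption supports a plan of maximum expected utility. By applying the theorem again after each refutation, a designer can make a qualitative agent act optimally. This says nothing, however, about the reliability of the assumptions. An agent who must be given a new assumption after nearly every action has gained little from planning. In this paper we ask how far the theorem can be strengthened: can the assumptions be both good and rarely wrong?

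The two demands conflict. Consider an agent who is selling a car and has a firm offer from a dealer. It may be better to wait for a private buyer, even though the agent will be worse off if none appears. A worst-case planner waits only if he assumes that the buyer will come. Thus the designer can obtain the benefit of waiting only by exposing the agent to a refutation. After the refutation the same dilemma may arise again, and one might expect the number of refutations to grow with the horizon.

We show that, for any fixed positive tolerance, it need not. For finite trees with perfect information and utilities in $[0,1]$, we find the exact worst-case loss when at most $r$ refutations are allowed on each run (Table 1). This loss is of order $r^{-3/(2e)}e^{-r/e}$. We also find, up to an additive constant, the expected number of refutations needed in the worst case for loss $\epsilon$: it is $\ln(1/\epsilon)$. In particular, no bound independent of the tree is compatible with exact optimality, and a guarantee for every run asymptotically costs $e$ times as many refutations as a guarantee on average.

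| refutations allowed | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| worst-case loss | $1$ | $1/e\approx0.368$ | $e^{1-e}\approx0.179$ | $\approx0.098$ | $\approx0.057$ |

Table 1: The loss under the best assumptions

Planning with a simplified model has been studied extensively since [FK94]. Examples include fault-tolerant planning [JVB04], assumption-based planning [DBM13], replanning with a deterministic model [YFG07], and reduced models with a bounded number of exceptions [PZ14]. Little and Thiébaux [LT07] examine when replanning performs poorly. To our knowledge, the optimal tradeoff between expected utility and the number of refutations, over all assumptions, has not been determined before.

Some of our tools and constants come from probability theory. Our potential functions are tangent lines taken at the running maximum of a martingale, an idea of Azéma and Yor [AY79]. For $r=1$, our tradeoff curve is the one in Hill and Kertz's inequality for bounded sequences [HK83]. The recursion for $B_r$ appears, in other variables, in the work of Assaf, Goldstein and Samuel-Cahn [AGS02]. They obtain $1+1/B_r(1)$ as an upper bound on the ratio in a prophet inequality with $r+1$ choices among independent variables. We know of no reduction between their problem and ours. Finally, we deduce the growth of $B_r(1)$ from a theorem of Addario-Berry and Ford [AF13] on random recursive trees.

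Section 2 adds replanning to the model of [FK94]. Section 3 constructs assumptions that are rarely refuted. Section 4 proves the matching lower bounds and derives the asymptotic rate. We end with some open questions.

## 2 The framework

A *planning problem* is a finite game tree with perfect information. Each internal node belongs to the agent ("he") or to nature ("she"), and each leaf has a utility in $[0,1]$. Each of nature's nodes carries a distribution that gives all its moves positive probability. The designer knows these probabilities, but the agent does not use them. Let $V(v)$ be the maximum expected utility obtainable from node $v$, and let $V^*$ be its value at the root.

A *plan* $\pi$ selects a move at each of the agent's nodes, and a *behavior* $\beta$ does the same for nature. Together they determine a utility $U(\pi,\beta)$. As in [FK94], an *assumption* is a nonempty set $\mathcal A$ of behaviors. It *supports* the plans that maximize the perceived utility
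$$PU(\pi\mid\mathcal A)=\min_{\beta\in\mathcal A}U(\pi,\beta).$$

A *scheme* gives the agent an assumption and a plan that it supports. He follows the plan until the moves nature has made since he adopted the assumption agree with none of its behaviors. We call this event a *refutation*. The scheme then gives him a new assumption and a supported plan for the current subtree, and so on. These may depend on the entire history. The *loss* of a scheme is $V^*$ minus the agent's expected utility. We count a refutation even if it occurs on the last move. This convention does not affect the worst-case results, since a dummy move can be appended to every leaf.

A scheme may use arbitrary assumptions, and it breaks ties on the agent's behalf. Our lower bounds allow both freedoms, but our upper bounds need neither. A *local assumption* specifies a nonempty set of allowed moves at each of nature's nodes. It defines a perceived value $P(v)$ by backward induction: the utility at a leaf, the maximum over children at the agent's nodes, and the minimum over allowed children at nature's nodes. We say that the agent *follows* the local assumption if he always moves to a child of greatest perceived value, breaking ties by any fixed rule. This is a scheme. The assumption in force consists of the behaviors that use only allowed moves in the current subtree, and it is refuted exactly when nature makes a disallowed move.

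**Example 2.1:** The agent can sell his car now for $0.5$, or wait. If he waits, then with probability $1/2$ a buyer pays $1$. Otherwise the car has lost value, and he can sell it for $0.1$ or wait again. The second wait yields $0.4$ or $0$, each with probability $1/2$.

With no assumptions, the agent sells at once and gets $0.5$. If he assumes that the first buyer will come, and assumes nothing after a refutation, his expected utility is $0.55$. If after that refutation he assumes that the second buyer will come, he attains $V^*=0.6$, but he may be refuted twice. We might try to save a refutation by assuming only that at least one of the two buyers will come. This does not work: waiting now has perceived utility $0.4$, so he sells at once. ∎

## 3 Choosing assumptions that are rarely refuted

Which assumptions last longest? Rather than predict nature's individual moves, we promise the agent a certain final utility. We raise the promise as his prospects improve, and we withdraw it only when it has become impossible to keep.

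Fix a plan $\pi^*$ that always moves to a child of greatest $V$. Let $T^*$ be the tree of nodes reachable under $\pi^*$, and let $v_0,v_1,\ldots$ be a random run of $\pi^*$. The sequence $V(v_i)$ is a martingale. For $v\in T^*$, let $H(v)$ be the greatest utility of a leaf of $T^*$ below $v$. Then $V(v)\le H(v)$, and $H$ does not increase along a run.

A *promise rule* is a real function $f(i,K,S)$, defined for integers $i\ge0$ and for $0\le S\le K$ with $K>0$, that is nondecreasing in $S$ and satisfies $f(i,K,S)\le S$. Given such a rule, we label each node $v$ of $T^*$ with a triple $(i,K,S)$ and call $t(v)=f(i,K,S)$ the *promise* at $v$. The root is labelled $(0,1,V^*)$. An edge $(v,w)$ of $T^*$ is *broken* if $H(w)<t(v)$. If $v$ has label $(i,K,S)$, then $w$ has label
$$
\begin{cases}
(i,\;K,\;\max\{S,V(w)\})&\text{if the edge is not broken,}\\
(i+1,\;t(v),\;V(w))&\text{if it is broken.}
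\end{cases}
$$
Thus $i$ counts the broken promises, $K$ is a ceiling on the utility still available, and $S$ is the best prospect seen since the last broken promise. The associated local assumption disallows the broken edges and nothing else.

**Lemma 3.1:** *For any promise rule, the labels satisfy $K>0$, $V(v)\le S\le K$ and $t(v)\le H(v)\le K$, and the local assumption is well defined. Suppose the agent follows it, and let $\tau$ be the first index at which $v_\tau$ is a leaf or his move differs from that of $\pi^*$. Then his final utility is at least $t(v_\tau)$, and his refutations are exactly the broken edges on $v_0,\ldots,v_\tau$.*

**Proof:** The inequalities hold at the root. Across an unbroken edge we have $V(w)\le H(w)\le H(v)\le K$. Across a broken edge we have $0\le V(w)\le H(w)<t(v)$, and $t(v)$ is the new ceiling. This gives all the inequalities except $t(w)\le H(w)$. If the third coordinate at $w$ equals $V(w)$, then $t(w)\le V(w)\le H(w)$. Otherwise the edge is unbroken and the label is unchanged, so $t(w)=t(v)\le H(w)$.

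Every internal node $v$ of $T^*$ has a child $w\in T^*$ with $H(w)=H(v)\ge t(v)$. Hence none of the agent's edges is broken, and each of nature's nodes keeps an allowed move.

Promises do not decrease along unbroken edges, and $P=H\ge t$ at the leaves of $T^*$. Backward induction therefore gives $P\ge t$ throughout $T^*$. This proves the claim when $v_\tau$ is a leaf. Otherwise the agent moves to a child $w\notin T^*$ with $P(w)=P(v_\tau)\ge t(v_\tau)$. No move below $w$ is disallowed. So he meets no further refutation, and he receives at least $P(w)$. ∎

The simplest rule promises $\epsilon$ less than the best prospect. Its expected number of refutations is already bounded independently of the tree.

**Theorem 3.2:** *For every planning problem and $0<\epsilon\le1$, there is a local assumption such that any agent who follows it has loss at most $\epsilon$ and is refuted at most $\ln(1/\epsilon)$ times in expectation.*

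**Proof:** If $V^*\le\epsilon$, allow every move. Otherwise use $f(i,K,S)=S-\epsilon$. By Lemma 3.1 and optional stopping, the expected utility is at least $\mathbb E[V(v_\tau)]-\epsilon=V^*-\epsilon$.

For a node $v$ with label $(i,K,S)$, put $y=K-S+\epsilon\ge\epsilon$ and
$$\Phi(v)=\ln\frac y\epsilon+\frac{S-V(v)}{y}\ \ge\ 0 .$$
Let $w$ be a child of $v$ in $T^*$, and write $d=S-V(w)$. We claim that
$$\Phi(w)+\mathbf 1[(v,w)\text{ is broken}]\ \le\ \ln\frac y\epsilon+\frac dy. \tag{1}$$
If the edge is unbroken and $d\ge0$, the label is unchanged and equality holds. If it is unbroken and $d<0$, the left side is $\ln((y+d)/\epsilon)$. If it is broken, the new value of $y$ is $(S-\epsilon)-V(w)+\epsilon=d$, so the left side is $\ln(d/\epsilon)+1$. In the last two cases (1) follows from $\ln u\le u-1$.

The right side of (1) is affine in $V(w)$, so its conditional expectation given $v$ is $\Phi(v)$. Thus $\Phi$ plus the number of broken edges so far is a supermartingale. The expected number of broken edges on a run of $\pi^*$ is therefore at most
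$$\Phi(v_0)=\ln\frac{1-V^*+\epsilon}{\epsilon}\le\ln\frac1\epsilon .$$
Lemma 3.1 completes the proof. ∎

When there is a budget for every run, the promises should become more cautious as the budget is used up. To describe the right amount of caution, define for $x\ge0$
$$B_{-1}(x)=0,\qquad B_r(x)=\exp\int_0^xB_{r-1}(u)\,du\quad(r\ge0).$$
Thus $B_0=1$, $B_1(x)=e^x$ and $B_2(x)=e^{e^x-1}$. For $r\ge0$ we have
$$B_r(0)=1,\qquad B_r'=B_rB_{r-1}. \tag{2}$$
Induction shows that $B_{r-1}\le B_r$, and that $B_r(x)\le1/(1-x)$ for $x<1$. For $z\in[0,1]$, let
$$W_r(z)=\sup_{x>0}\frac{z-1/B_r(x)}{x}.$$
The function $W_r$ is nondecreasing. Letting $x\to\infty$ shows that $W_r\ge0$, and the inequality $1/B_r(x)\ge z(1-x)$ shows that $W_r(z)\le z$. Also, $W_0=0$. The property we need is that a tangent to $W_r$ lies below a rescaled copy of $W_{r-1}$.

**Lemma 3.3:** *Let $r\ge1$, $0<\mu<1$ and $t=W_r(\mu)$. There is an $x>0$ such that the increasing affine function $\ell(z)=(z-1/B_r(x))/x$ satisfies*
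$$\ell(\mu)=t=B_{r-1}(x)/B_r(x).$$
*Moreover, $\ell\le W_r$ on $[0,1]$, and $\ell(z)\le t\,W_{r-1}(z/t)$ for $0\le z\le t$.*

**Proof:** Let $g(x)=(\mu-1/B_r(x))/x$. This function tends to $-\infty$ as $x\to0$ and to $0$ as $x\to\infty$. It is positive for large $x$, since $B_r(x)\ge e^x$. Hence it attains its supremum $t$ at a point $x$ where $g'(x)=0$. Differentiating $xg(x)=\mu-1/B_r(x)$ and using (2) gives $t=B_{r-1}(x)/B_r(x)$. The inequality $\ell\le W_r$ holds by definition. Finally, $1/B_r(x)=t/B_{r-1}(x)$, so
$$\ell(z)=t\cdot\frac{z/t-1/B_{r-1}(x)}{x}\le t\,W_{r-1}(z/t).\qquad∎$$

**Theorem 3.4:** *For every planning problem and $r\ge0$, there is a local assumption such that any agent who follows it is refuted at most $r$ times on every run and has expected utility at least $W_r(V^*)$. In particular, his loss is at most $1/B_r(1)$.*

**Proof:** Use $f(i,K,S)=K\,W_{r-i}(S/K)$ for $i\le r$, and $f=0$ for $i>r$. After $r$ broken edges the promise is $0$, so no further edge is broken.

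We attach a nondecreasing affine function $\ell_v$ to each node $v\in T^*$ with label $(i,K,S)$. Call $v$ *regular* if $i<r$ and $0<S<K$. In that case let $\ell_v(z)=K\ell(z/K)$, where $\ell$ is given by Lemma 3.3 for the index $r-i$ and the point $\mu=S/K$. Otherwise let $\ell_v$ be the constant $t(v)$. We use the same function for nodes with the same label. In all cases $\ell_v(S)=t(v)$. Put $\Psi(v)=\ell_v(V(v))$. Then $\Psi(v)\le t(v)$, with equality when $S=V(v)$.

We claim that every edge $(v,w)$ of $T^*$ satisfies
$$\Psi(w)\ge\ell_v(V(w)). \tag{3}$$
If the label does not change, equality holds. If it changes, its third coordinate becomes $V(w)$, so $\Psi(w)=t(w)$. There are then four cases.

- If $v$ is regular and the edge is unbroken, then $t(w)=K\,W_{r-i}(V(w)/K)$. This is at least $\ell_v(V(w))$, because $\ell\le W_{r-i}$.
- If $v$ is regular and the edge is broken, then $V(w)<t(v)$ and $t(w)=t(v)\,W_{r-i-1}(V(w)/t(v))$. This is at least $\ell_v(V(w))$ by the last inequality of Lemma 3.3, multiplied by $K$.
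- If $i=r$ or $S=0$, then $\ell_v=0\le t(w)$.
- If $S=K$, then some node $u$, equal to $v$ or an ancestor of it, has $V(u)=K\ge H(u)$. All leaves of $T^*$ below $u$ then have utility $K$. So the label cannot change, and this case does not arise.

Since $\ell_v$ is affine and $V$ is a martingale, (3) shows that $\Psi$ is a submartingale along the run of $\pi^*$. By Lemma 3.1 and optional stopping, the agent's expected utility is at least
$$\mathbb E[t(v_\tau)]\ \ge\ \mathbb E[\Psi(v_\tau)]\ \ge\ \Psi(v_0)=W_r(V^*).$$
Taking $x=1$ in the definition of $W_r$ gives $W_r(V^*)\ge V^*-1/B_r(1)$. ∎

## 4 Limits on assumption making

Promises are a very special kind of assumption. Could a designer do better with other kinds, or by exploiting ties? We show that in the worst case the gain is nothing in Theorem 3.4, and at most an additive constant in Theorem 3.2. It suffices to consider problems shaped like Example 2.1.

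A *ladder* is either a leaf or a tree whose root gives the agent two moves. The move *stop* leads to a leaf, whose utility we call the *offer*. The move *go* lets nature choose between *up* and *down*, each of which leads to a ladder. We require that every leaf of the down ladder have utility strictly less than the offer.

**Lemma 4.1:** *Under any scheme for a ladder, every down move is a refutation.*

**Proof:** Assumptions are adopted at the root or immediately after a move of nature, and hence at roots of ladders. Suppose that $\mathcal A$ and a supported plan $\pi$ are adopted at $w_1$. Let $w_1,w_2,\ldots$ be the agent's nodes along the path go, up, go, up, and so on. It suffices to show that no play of $\pi$ against a behavior in $\mathcal A$ contains a down move.

Suppose otherwise. Choose $\beta\in\mathcal A$ whose play against $\pi$ has the earliest possible down move, say immediately after the agent goes at $w_j$. Then $\pi$ goes at $w_1,\ldots,w_j$, and every behavior in $\mathcal A$ moves up after $w_1,\ldots,w_{j-1}$. The plan that goes until $w_j$ and stops there has perceived utility equal to the offer at $w_j$. This exceeds $U(\pi,\beta)\ge PU(\pi\mid\mathcal A)$, so $\mathcal A$ does not support $\pi$, a contradiction. ∎

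The moves made under a scheme form a plan. So we can forget about assumptions, and look for ladders in which every good plan risks many down moves. For a budget of $r$, we choose the offers so that the agent gains essentially nothing by declining any of them. Define
$$a_r(x)=\frac{B_{r-1}(x)}{B_r(x)},\qquad b_r(x)=\frac{1+xB_{r-1}(x)}{B_r(x)}.$$

**Lemma 4.2:** *For every $r\ge0$, $x>0$ and $\delta>0$, there is a ladder with utilities in $[0,1)$ such that:*

*(a) every plan with at most $r$ down moves on each run has expected utility at most $a_r(x)+\delta$;*

*(b) the plan that always goes has expected utility at least $b_r(x)-\delta$.*

**Proof:** We use induction on $r$. Let $\eta=\min\{\delta/3,1/2\}$. For $r=0$ we have $a_0=0$ and $b_0=1$. Use the offer $\eta$, an up leaf of utility $1-\eta$ reached with probability $1-\eta$, and a down leaf of utility $0$.

For $r\ge1$, take a large $n$. Put $x_i=ix/n$ and $\Delta_i=B_r(x_i)-B_r(x_{i-1})>0$. The ladder has root $w_n$, and $w_0$ is a leaf of utility $a_r(0)=1$. For $1\le i\le n$, the offer at $w_i$ is $a_r(x_i)\in(0,1]$. If the agent goes, nature moves up to $w_{i-1}$ with probability $B_r(x_{i-1})/B_r(x_i)$. Otherwise she moves down to the ladder for $(r-1,x_i,\eta)$, with all its utilities multiplied by $a_r(x_i)$. These utilities are strictly below the offer, as required.

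An agent who always goes reaches $w_i$ with probability $B_r(x_i)/B_r(x)$. He meets his first down move just after $w_i$ with probability $\Delta_i/B_r(x)$.

Consider a plan as in (a). Suppose that, when nature always moves up, it stops at $w_h$, where $h=0$ means that it never stops. In each down ladder that it can enter, it has at most $r-1$ further down moves. Its expected utility is therefore at most
$$\frac1{B_r(x)}\Big[B_{r-1}(x_h)+\sum_{i=h+1}^n\Delta_i\,a_r(x_i)\,a_{r-1}(x_i)\Big]+\eta. \tag{4}$$
The plan that always goes has expected utility at least
$$\frac1{B_r(x)}\Big[1+\sum_{i=1}^n\Delta_i\,a_r(x_i)\,b_{r-1}(x_i)\Big]-\eta. \tag{5}$$

These are Riemann–Stieltjes sums of continuous functions with respect to $B_r$. By uniform continuity, their errors tend to zero as $n\to\infty$, uniformly in $h$. By (2) we have $a_rB_r'=B_{r-1}^2$, and hence
$$a_ra_{r-1}B_r'=B_{r-1}B_{r-2}=B_{r-1}',$$
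$$(a_rb_{r-1}B_r')(u)=B_{r-1}(u)\big(1+uB_{r-2}(u)\big)=\big(uB_{r-1}(u)\big)'.$$
So the sum in (4) is $B_{r-1}(x)-B_{r-1}(x_h)+o(1)$, and the sum in (5) is $xB_{r-1}(x)+o(1)$. For large $n$, (4) is at most $a_r(x)+2\eta$ for all $h$, and (5) is at least $b_r(x)-2\eta$. Finally, multiply all utilities by $1-\eta$. This puts them in $[0,1)$ and lowers each expected utility by at most $\eta$. ∎

It follows that both statements of Theorem 3.4 are exact.

**Theorem 4.3:** *Let $r\ge0$ and $\delta>0$, and consider schemes with at most $r$ refutations on every run. There is a ladder in which every such scheme has loss at least $1/B_r(1)-\delta$. Also, for each $0<\mu<1$, there is a ladder with $V^*\ge\mu-\delta$ in which every such scheme has expected utility at most $W_r(\mu)+\delta$.*

**Proof:** By Lemma 4.1, such a scheme executes a plan as in Lemma 4.2(a). For the first claim, apply Lemma 4.2 with $x=1$ and tolerance $\delta/2$, and note that $b_r(1)-a_r(1)=1/B_r(1)$. For the second, if $r\ge1$, take the $x$ of Lemma 3.3, which satisfies $a_r(x)=W_r(\mu)$ and $b_r(x)=\mu$. If $r=0$, any $x$ will do. ∎

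For the expected number of refutations we use a different ladder. Here each offer falls short of the value of continuing, by an amount large enough to pay for all the refutations that stopping would avoid.

**Theorem 4.4:** *For every $0<\epsilon\le1$, there is a ladder in which every scheme with loss at most $\epsilon$ is refuted at least $\ln(1/\epsilon)-7$ times in expectation.*

**Proof:** We may assume that $\epsilon\le1/4$, since otherwise the bound is negative. Let $n=\lfloor1/(2\sqrt\epsilon)\rfloor$. Put $y_i=1/(2i(i+1))$ for $1\le i\le n+1$, and for $1\le i\le n$ put
$$c_i=\frac1{2n(i+1)},\qquad p_i=\frac{y_i-y_{i+1}}{y_i+c_i}=\frac{2}{(i+2)(1+i/n)}.$$
We define ladders $L(i,K)$, calling $i$ the *stage*. The ladder $L(n+1,K)$ is a leaf of utility $K-y_{n+1}$. For $i\le n$, the offer in $L(i,K)$ is $s=K-y_i-c_i$. Nature moves down to $L(i+1,s)$ with probability $p_i$, and otherwise up to $L(i+1,K)$.

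By backward induction, all utilities in $L(i,K)$ are less than $K$, so these trees are ladders. Similarly, always going has expected utility $K-y_i$ in $L(i,K)$, because
$$K-y_{i+1}-p_i(y_i+c_i)=K-y_i .$$
Our problem is $L(1,1)$. Its utilities are at least $1-\sum y_i-\sum c_i\ge1-\frac12-\frac14>0$.

Fix a scheme, and let $\sigma$ be the random stage at which the agent stops. If he never stops, let $\sigma=n+1$, and put $c_{n+1}=0$. Stopping at stage $i$ yields $c_i$ less than always going from that point. So the scheme has expected utility $1-y_1-\mathbb E[c_\sigma]$, and its loss is $\mathbb E[c_\sigma]$.

Let $R_i=\sum_{j=i}^np_j$, with $R_{n+1}=0$. For $i\le n$ we have $R_i\le2n/(i+1)=4n^2c_i$. If the loss is at most $\epsilon$, the expected number of down moves is therefore
$$\mathbb E\Big[\sum_{i<\sigma}p_i\Big]=R_1-\mathbb E[R_\sigma]\ \ge\ R_1-4n^2\epsilon\ \ge\ R_1-1.$$
Since $1/(1+u)\ge1-u$, we have $p_i\ge2/(i+2)-2/n$. Thus
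$$R_1\ge2\ln\frac{n+3}3-2\ge\ln\frac1\epsilon-2\ln6-2.$$
As $2\ln6+3<7$, the result follows from Lemma 4.1. ∎

Both lower bounds also hold if the designer picks a scheme at random, since the inequalities used are preserved by averaging.

It remains to ask how quickly the numbers in Table 1 decrease. This can be read off from known results. A *random recursive tree* is grown from a root by attaching each new node to a uniformly chosen earlier one. Let $h_n$ be its height, in edges, when it has $n$ nodes. Addario-Berry and Ford [AF13, Corollary 1.3] prove that
$$\mathbb E[h_n]=e\ln n-\tfrac32\ln\ln n+O(1),\qquad \Pr\big(|h_n-\mathbb E[h_n]|\ge k\big)=O(e^{-ck}) \tag{6}$$
for each fixed $0<c<1/(2e)$, uniformly in $n$ and $k\ge1$.

**Corollary 4.5:** *As $r\to\infty$, we have $1/B_r(1)=\Theta(r^{-3/(2e)}e^{-r/e})$. As $\epsilon\to0$, the smallest budget of refutations per run that permits loss at most $\epsilon$ in every planning problem is*
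$$e\ln\frac1\epsilon-\frac32\ln\ln\frac1\epsilon+O(1).$$

**Proof:** Let $F_r$ be the exponential generating function of recursive trees of height at most $r$. Then $F_0(x)=x$, and removing the root gives the standard recursion $F_r'=\exp F_{r-1}$ (see [Drm09]). So $F_r'=B_r$. The $(n-1)!$ recursive trees on $n$ nodes are equally likely, so with $q_n=\Pr(h_n\le r)$ we have
$$B_r(x)=\sum_{n\ge1}q_nx^{n-1}.$$
The sequence $q_n$ is nonincreasing.

Let $M=r^{3/(2e)}e^{r/e}$. For fixed $C>0$ and $n=\lceil CM\rceil$,
$$e\ln n-\tfrac32\ln\ln n=r+e\ln C+\tfrac32+o(1).$$
By (6), a sufficiently small constant $C$ gives $q_n\ge1/2$ for all large $r$. Hence $B_r(1)\ge n/2=\Omega(M)$. A sufficiently large constant gives an $m=O(M)$ with $q_m\le1/16$.

To bound the tail, let $Q_n=q_1+\cdots+q_n$. The coefficients of $B_{r-1}$ are at most those of $B_r$, so (2) gives
$$(2n-1)\,q_{2n}\le\sum_{j=1}^{2n-1}q_jq_{2n-j}\le2q_nQ_n .$$
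Put $N=16m$. For $n\ge N$ we have $Q_n\le m+n/16\le n/8$, and hence $q_{2n}\le q_n/4$. Summing over the blocks $[2^jN,2^{j+1}N)$ gives $\sum_{n\ge N}q_n\le2Nq_N\le2m$. Since also $Q_N\le2m$, we get $B_r(1)\le4m=O(M)$.

By Theorems 3.4 and 4.3, the required budget is the least $r$ with $B_r(1)\ge1/\epsilon$. Solving $r/e+\frac3{2e}\ln r=\ln(1/\epsilon)+O(1)$ gives the stated expression. ∎

## 5 Conclusions

With perfect information, assumptions can make a worst-case planner optimal [FK94], but the number of times he must replan cannot be bounded independently of the problem. For utilities in $[0,1]$, we have shown that a loss of $\epsilon$ brings this number down to order $\log(1/\epsilon)$, whatever the horizon. We found the tradeoff exactly for a budget on every run, and up to an additive constant in expectation. The assumptions that achieve it have a simple meaning: the agent assumes that he will end up with at least a certain utility, and abandons this belief only when it becomes impossible.

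Several questions remain. Our assumptions are built for a given tree, and they depend on the history through the label $(i,K,S)$. We do not know how many refutations are needed if, in a Markov decision process, the allowed outcomes may depend only on the current state and action. Our ladders also grow with the desired accuracy, and we have not determined the tradeoff for a fixed depth. Finally, our agent keeps an assumption until it is contradicted, however unlikely it has become. It would be interesting to know the price of requiring that assumptions remain probable as well as possible.
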